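# Almost Sure Finite-time Consensus with Unknown Nonlinear Dynamics on Jointly Rooted Graphs: An Asymptotically Sharp Gain for Gated Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies exact agreement of $n$ first-order agents that share an unknown drift with one-sided Lipschitz constant $\gamma$. Cao and Ren assumed a directed spanning tree at every instant, a dwell time, and a gain of order $n^2$. We keep their coupling function and add a gate: each agent uses only the neighbors that precede it in a common, repeatedly redrawn random order. The interaction graph may be disconnected at every instant. We require that it be independent of the draws, and that its averages over consecutive windows of length $o(t)$ dominate $\kappa$ times a convex combination of directed spanning trees. Every gain above $n\gamma/\kappa$ then gives finite-time consensus with probability one, although we obtain no useful bound on the settling time. Below $(n-1)\gamma/\kappa$, there is an admissible network on which every choice of gates fails. For $n\ge3$, no well-posed deterministic algorithm using only relative-state measurements can handle all such graphs. Finally, for scalar agents under the graph hypotheses of Cao and Ren, a deterministic gate gives an explicit settling time with a gain that is linear in $n$ for a fixed dwell time.

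## I. Introduction

Consensus is a basic task in the cooperative control of networked agents. For single integrators, asymptotic agreement does not require a connected graph at any instant. It suffices that directed spanning trees appear jointly over bounded time intervals [1], [2]. Much less is known when agreement must be exact and an unknown drift pushes the agents apart.

Finite-time consensus was first studied without drift. In [3], it is obtained from nonsmooth gradient flows. In [4], continuous fractional-power couplings are analyzed. In [5], switching among disconnected graphs is allowed, for a switching family that consists of undirected graphs.

Several papers treat nonlinear agents. In [6], exponential synchronization is shown under uniform joint strong connectivity when the Lipschitz constant is small enough. In [7], a distributed observer of a Laplacian eigenvector gives finite-time consensus for topologies that have a globally reachable node or are jointly strongly connected. The closest work is that of Cao and Ren [8]. Their main theorem concerns scalar agents and a graph that always has a directed spanning tree, obeys a dwell time, and has nonzero weights at least $\underline a$. It asserts finite-time consensus when the gain satisfies
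$$\beta>\frac{\gamma}{\underline a\,(1-\cos(\pi/n))}\sim\frac{2n^2\gamma}{\pi^2\underline a}.\tag{1}$$
They also show that their algorithm can fail when the spanning trees exist only jointly.

Related questions arise in distributed computing. Indistinguishability arguments exclude deterministic agreement in [9], [10], while repeated random trials achieve agreement in [11], [12]. Alternating minimum and maximum phases are used in [13]. In [14], outputs stabilize on jointly rooted graphs, but the agents store and transmit values that are not subject to a drift.

This paper improves both the graph condition and the gain in [8] by letting agents ignore some of their measurements.

1. A random gate gives almost sure finite-time consensus under a joint spanning tree condition of strength $\kappa$ whenever $\beta>n\gamma/\kappa$ (Theorem 4.1). The agents need a common clock, a common random seed independent of the graph, and the labels of their neighbors. No dwell time, upper bound on the weights, or fixed root is needed, and the drift may couple the coordinates of a vector state. In the setting of [8], $\kappa=\underline a$.
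2. No gates work on all such networks when $\beta<(n-1)\gamma/\kappa$ (Theorem 5.1). The critical gain of gated algorithms is thus determined within the factor $n/(n-1)$.
3. For $n\ge3$, no well-posed deterministic algorithm using only relative states succeeds on all such networks, even without drift (Theorem 5.2). This extends the negative example of [8] from one algorithm to all of them.
4. Under the hypotheses of [8], with dwell time $t_L$, a deterministic gate succeeds when $\beta\underline a\ge8\gamma+5n/t_L$ (Theorem 4.4).

Some change to the algorithm is unavoidable. Remark 5.3 shows that (1) is in fact not sufficient for the ungated algorithm.

Section II formulates the problem, and Section III develops the stability tool. Section IV proves the convergence results. Section V constructs the worst-case networks, and Section VI concludes.

## II. Preliminaries and Problem Statement

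### A. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $[z]_+=\max\{z,0\}$, and $|I|$ for the length of an interval. Matrix inequalities are entrywise. Fix $\alpha\in(0,1)$ and put
$$\psi(z)=\max\{1,\|z\|^{\alpha-1}\}\,z,\qquad \psi(0)=0 .$$
For scalar $z$, this is the coupling function of [8].

Differential inequalities are understood almost everywhere. Two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. A finite maximum may therefore be differentiated by differentiating any member that attains it.

### B. Graph Theory Notions

Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. The adjacency matrix $\mathcal A(t)=[a_{ij}(t)]$ is nonnegative and locally integrable, with zero diagonal. When $a_{ij}(t)>0$, the edge $(j,i)$ is present, $j$ is a neighbor of $i$, and agent $i$ can measure its state relative to agent $j$.

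A root is an agent with directed paths to all others. A graph has a root exactly when it contains a directed spanning tree. Let $\mathcal P$ be the convex hull of the $0$–$1$ adjacency matrices of all directed spanning trees on $\mathcal V$, with arbitrary roots. The entries of any $B\in\mathcal P$ lie in $[0,1]$ and sum to $n-1$.

### C. Problem Statement

The agents obey
$$\dot r_i=\phi(t,r_i)+u_i,\qquad r_i\in\mathbb R^m.\tag{2}$$
The unknown function $\phi$ is measurable in $t$, continuous in the state, and locally integrably bounded. For some $\gamma>0$ it satisfies
$$(x-y)^T[\phi(t,x)-\phi(t,y)]\le\gamma\|x-y\|^2.\tag{3}$$
The componentwise Lipschitz condition of [8] implies (3). Let $D(t)=\max_{i,j}\|r_i(t)-r_j(t)\|$. *Finite-time consensus* means that $D(t)=0$ for all sufficiently large $t$.

The first graph condition below is that of [8], without its upper bound on the weights. The second is used in our main theorem.

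**Assumption 1.** $\mathcal A(t)$ is piecewise constant, with switching times at least $t_L>0$ apart. Each graph has a directed spanning tree, and each nonzero weight is at least $\underline a>0$.

**Assumption 2.** There are a constant $\kappa>0$, times $0=t_0<t_1<\cdots$ with $t_k\to\infty$ and $t_{k+1}/t_k\to1$, and matrices $B_k\in\mathcal P$ such that
$$\int_{t_k}^{t_{k+1}}\mathcal A(t)\,dt\ \ge\ \kappa\,(t_{k+1}-t_k)B_k,\qquad k\ge0.\tag{4}$$

We consider *gated algorithms*
$$u_i=\beta\sum_{j=1}^n\theta_{ij}(t)\,a_{ij}(t)\,\psi(r_j-r_i),\qquad \theta_{ij}(t)\in[0,1],\tag{5}$$
with gain $\beta>0$ and measurable gates $\theta_{ij}$. The scalar algorithm of [8] has $\theta_{ij}\equiv1$. We use two other choices.

*Random priority gate.* Put $s_0=0$ and $s_q=q!$ for $q\ge1$, and call $[s_q,s_{q+1})$ epoch $q$. For each epoch, draw an integer $N_q\ge1$ with $\Pr(N_q=N)=2^{-N}$ and cut the epoch into $N_q$ equal blocks. For each block, draw a uniformly random total order $\prec$ on $\mathcal V$, and on that block set
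$$\theta_{ij}=1\ \text{ if } j\prec i,\qquad \theta_{ij}=0\ \text{ otherwise.}\tag{6}$$
All draws are independent and common to the agents. They do not use $\gamma$, $\kappa$, or the times $t_k$.

*Alternating gate* ($m=1$). Let $L=t_L/3$ and set
$$\theta_{ij}=1\ \text{ if } (-1)^{\lfloor t/L\rfloor}(r_j-r_i)>0,\qquad\theta_{ij}=0\ \text{ otherwise.}\tag{7}$$

In both cases the closed loop is continuous in the state, so Carathéodory solutions exist. They are global, because $\max_i\|r_i\|$ has derivative at most $\gamma\max_i\|r_i\|+\|\phi(t,0)\|$. Our convergence results hold for every solution.

## III. A Stability Tool by Ordering

We first bound the growth of the disagreement under arbitrary gates.

**Lemma 3.1.** Every solution of (2), (5) satisfies $D(t)\le e^{\gamma(t-\tau)}D(\tau)$ for $t\ge\tau$. In particular, consensus persists once it is reached.

*Proof.* Suppose $D=\|r_i-r_j\|>0$, and let $v=(r_i-r_j)/D$. For every $k$,
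$$v^T(r_k-r_i)=v^T(r_k-r_j)-D\le0.$$
Hence $v^Tu_i\le0$, and likewise $v^Tu_j\ge0$. By (3), $\dot D\le\gamma D$. ∎

The next lemma shows that a fixed order contracts the disagreement if every agent but the first receives a steady weight from its predecessors.

**Lemma 3.2.** Let $I=[\tau,\tau']$ be divided into $M\ge n$ consecutive subintervals, called cells. Suppose that (6) is used on $I$ with a single order, and that
$$\int_J\sum_{j\prec i}a_{ij}(t)\,dt\ge w>0\tag{8}$$
for every cell $J$ and every agent $i$ other than the first. Then:

(a) $D(\tau')\le2^{M+1}e^{\gamma|I|-\beta w(M-n)}D(\tau)$.

(b) $D(\tau')=0$ if $\big(e^{\gamma|I|}D(\tau)\big)^{1-\alpha}\le(1-\alpha)\beta w$.

*Proof.* Shift time so that $\tau=0$, and relabel so that $1\prec\dots\prec n$. Define
$$e_k=e^{-\gamma t}\|r_k-r_1\|,\qquad E_k=\max_{j\le k}e_j,\qquad d_k=\sum_{j<k}a_{kj}.$$
If $e_k>0$, let $v$ be the unit vector along $r_k-r_1$. Since $u_1=0$, (3) gives
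$$\dot e_k\le e^{-\gamma t}v^Tu_k.\tag{9}$$
If $e_k>E_{k-1}$, then $v^T(r_j-r_k)\le e^{\gamma t}(E_{k-1}-e_k)<0$ for all $j<k$. The function $\psi$ multiplies its argument by a factor of at least one, so
$$\dot e_k\le-\beta d_k\,(e_k-E_{k-1})\qquad\text{whenever } e_k>E_{k-1}.\tag{10}$$
As $E_1=0$ and $E_k=\max\{E_{k-1},e_k\}$, induction shows that every $E_k$ is nonincreasing. In particular, $E_k\le D(0)$.

(a) Let $0=\tau_0<\dots<\tau_M$ be the cell boundaries, and put $\rho=e^{-\beta w}$. On $[\tau_l,\tau_{l+1}]$, let $c=E_{k-1}(\tau_l)$. By (10),
$$\tfrac{d}{dt}[e_k-c]_+\le-\beta d_k[e_k-c]_+ .$$
With (8), this gives
$$E_k(\tau_{l+1})\le E_{k-1}(\tau_l)+\rho E_k(\tau_l).$$
Induction on $l$ yields $E_k(\tau_l)\le2^l\rho^{\,l-k+2}D(0)$ for all $k\ge2$. Part (a) follows from $D(\tau')\le2e^{\gamma|I|}E_n(\tau_M)$.

(b) We show that $E_k(\tau_{k-1})=0$ for each $k$. This is clear for $k=1$. Suppose $E_{k-1}(\tau_{k-2})=0$. From then on $r_j=r_1$ for all $j<k$, so $u_k=-\beta d_k\psi(r_k-r_1)$. By (9),
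$$\dot e_k\le-\beta d_k\,e^{-(1-\alpha)\gamma|I|}e_k^{\alpha}.$$
If $e_k$ stayed positive on $[\tau_{k-2},\tau_{k-1}]$, then $e_k^{1-\alpha}$ would fall by at least
$$(1-\alpha)\beta w\,e^{-(1-\alpha)\gamma|I|}\ge D(0)^{1-\alpha},$$
which is impossible. Thus $E_k$ reaches zero in that cell and stays there. Taking $k=n$ proves (b). ∎

The following combinatorial fact supplies the order, and it is the source of the constant $n$ in the gain. It uses the observation that a spanning tree enters all but at most one of any family of disjoint nonempty sets. That observation also underlies the broadcast bounds of [15].

**Lemma 3.3.** For every $B=[b_{ij}]\in\mathcal P$ there is an order $\prec$ such that $\sum_{j\prec i}b_{ij}\ge1/n$ for every agent $i$ other than the first.

*Proof.* Start from a singleton $C$. As long as some $i\notin C$ has $\sum_{j\in C}b_{ij}\ge1/n$, add one such $i$ to $C$. If some starting singleton leads to $C=\mathcal V$, the order of addition is the required order.

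Suppose that this never happens. The $n$ resulting sets are then proper subsets that cover $\mathcal V$, and each satisfies
$$\sum_{j\in C}b_{ij}<\frac1n\qquad\text{for all } i\notin C.\tag{11}$$
Choose a minimal subcover $C_1,\dots,C_k$. Then $k\ge2$, and the sets
$$P_l=\mathcal V\setminus\bigcup_{l'\ne l}C_{l'},\qquad l=1,\dots,k,$$
are nonempty and pairwise disjoint. For $i\in P_l$, apply (11) to the $k-1$ sets $C_{l'}$ with $l'\neq l$. This gives $\sum_{j\notin P_l}b_{ij}<(k-1)/n$. There are at most $n$ such agents in total, so
$$\sum_{l=1}^k\ \sum_{i\in P_l}\ \sum_{j\notin P_l}b_{ij}<k-1.\tag{12}$$
A directed spanning tree has an edge entering every $P_l$ that does not contain its root. The left side of (12) is therefore at least $k-1$ for every tree, and by linearity for every $B\in\mathcal P$. This is a contradiction. ∎

Lemma 3.3 applies to the average graph over a block, whereas Lemma 3.2 needs one order to work in every cell of that block. We therefore look for a time scale at which the cell averages are close to the block averages. The proof is the standard energy increment argument; a similar statement for sequences is the local repetition lemma of [16].

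**Lemma 3.4.** Given an integer $M\ge2$ and numbers $\epsilon,\eta>0$, there is $\bar N=\bar N(n,M,\epsilon,\eta)$ with the following property. For every bounded interval $I$ and measurable $B:I\to\mathcal P$, there is an integer $N\in[M,\bar N]$ such that, when $I$ is cut into $N$ equal blocks and each block into $M$ equal cells, at least $(1-\epsilon)N$ blocks are *regular*. Here a block is regular if the average of $B$ on each of its cells differs from the average on the block by at most $\eta$ in every entry.

*Proof.* Let $S=\lceil nM/(\epsilon\eta^2)\rceil$ and $\bar N=M^S$. Let $B^{(l)}$ be the step function obtained by averaging $B$ over $M^l$ equal parts of $I$, and put
$$V_l=\frac1{|I|}\int_I\|B^{(l)}\|_F^2\,dt\in[0,n].$$
On each part at level $l$, the function $B^{(l)}$ is constant and $B^{(l+1)}-B^{(l)}$ has mean zero. Hence
$$V_{l+1}-V_l=\frac1{|I|}\int_I\|B^{(l+1)}-B^{(l)}\|_F^2\,dt .$$
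For some $l\in\{1,\dots,S\}$, this increment is at most $n/S\le\epsilon\eta^2/M$. Take $N=M^l$. Each irregular block contributes more than $\eta^2/(NM)$ to the increment, so there are at most $\epsilon N$ of them. ∎

## IV. Finite-time Consensus Under Directed Switching Interaction Graphs

### A. Jointly Rooted Graphs

**Theorem 4.1.** Fix a graph signal $\mathcal A(\cdot)$ satisfying Assumption 2, and use (5) with the random priority gate (6). If
$$\beta>\frac{n\gamma}{\kappa},$$
then with probability one the agents (2) reach finite-time consensus, simultaneously for every $\phi$ satisfying (3) and every initial state.

*Proof.* Choose $\epsilon\in(0,1/2)$ such that
$$(1-2\epsilon)^3\beta\kappa>n\gamma.\tag{13}$$
Let $M=\lceil n/\epsilon\rceil$ and $\eta=\epsilon/n^2$, and take $\bar N$ from Lemma 3.4. Put $B(t)=B_k$ on $[t_k,t_{k+1})$. Write $H_q=s_{q+1}-s_q$, so that $H_q/s_{q+1}\to1$.

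*Step 1: Infinitely many epochs receive suitable draws.* Apply Lemma 3.4 to $B(\cdot)$ on epoch $q$, obtaining a number of blocks $N(q)$. The average of $B(\cdot)$ on each block lies in $\mathcal P$. Fix an order for that block by Lemma 3.3.

Call epoch $q$ *successful* if $N_q=N(q)$ and every block draws the order fixed for it. These targets are not random. The success events are therefore independent, and each has probability at least $(2\cdot n!)^{-\bar N}$. With probability one, infinitely many epochs are successful. This event involves neither $\phi$ nor the initial state, and we work on it from now on.

*Step 2: Regular blocks in late successful epochs satisfy (8).* Let
$$\omega(t)=\max\{t_{k+1}-t_k:\ t_k\le t\}.$$
Assumption 2 gives $\omega(t)/t\to0$. An interval $J\subset[0,t]$ consists of complete windows $[t_k,t_{k+1})$ and at most two partial ones. By (4),
$$\int_Ja_{ij}\,dt\ge\kappa\int_Jb_{ij}\,dt-2\kappa\,\omega(t).$$

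Let $J$ be a cell of a regular block in a successful epoch $q$. Its length is
$$h=\frac{H_q}{MN(q)}\ge\frac{H_q}{M\bar N}.$$
For every agent $i$ other than the first, regularity and Lemma 3.3 give
$$\int_J\sum_{j\prec i}a_{ij}\,dt\ge\kappa h\Big(\frac1n-n\eta\Big)-2n\kappa\,\omega(s_{q+1}).$$
For all large $q$ we have $2n^2\omega(s_{q+1})\le\epsilon h$. Then (8) holds with
$$w=w_q=(1-2\epsilon)\kappa h/n,$$
and $w_q\to\infty$.

*Step 3: A late successful epoch produces consensus.* Let $[\tau,\tau']$ be the last regular block of such an epoch. Since $N(q)\ge M\ge1/\epsilon$, it is preceded in the epoch by at least
$$(1-\epsilon)N(q)-1\ge(1-2\epsilon)N(q)$$
regular blocks. Since $M-n\ge(1-\epsilon)M$, we also have
$$w_q(M-n)\ge(1-2\epsilon)^2\,\frac{\kappa H_q}{nN(q)}.$$
Apply Lemma 3.2(a) on those earlier regular blocks, and Lemma 3.1 on the rest of $[0,\tau]$. This gives
$$e^{\gamma(\tau'-\tau)}D(\tau)\le2^{(M+1)\bar N}\exp\Big(\gamma s_{q+1}-(1-2\epsilon)^3\frac{\beta\kappa}{n}H_q\Big)D(0).$$
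By (13), the right side tends to zero as $q\to\infty$, while $w_q\to\infty$. For a sufficiently late successful epoch, Lemma 3.2(b) therefore gives $D(\tau')=0$. By Lemma 3.1, $D$ remains zero. ∎

**Corollary 4.2.** The conclusion of Theorem 4.1 holds in each of the following cases.

(i) At almost every time the graph has a directed spanning tree with weights at least $\underline a$, and $\beta>n\gamma/\underline a$.

(ii) The graph has dwell time $t_L$ and nonzero weights at least $\underline a$. Time is divided, at switching instants, into intervals of length at most $T$ whose union graphs have directed spanning trees. The gain satisfies $\beta>n\gamma T/(\underline a\,t_L)$.

*Proof.* In case (i), select at each time the first admissible tree in a fixed list, and average over $[k,k+1]$. This gives (4) with $\kappa=\underline a$. In case (ii), each edge of a union graph has integral at least $\underline a\,t_L$ over its interval. This gives (4) with $\kappa=\underline a\,t_L/T$. ∎

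**Remark 4.3.** The gain in Corollary 4.2(i) is below (1) for every $n\ge5$. Case (ii) is the joint condition that the algorithm of [8] cannot handle. These results identify the gains at which exact agreement is possible, but they do not say that it is fast. Successful epochs may be very rare, and the disagreement may become very large before it vanishes. We claim neither a finite mean settling time nor Lyapunov stability.

### B. Rooted Graphs with a Dwell Time

In the original setting of [8], randomness can be avoided and the settling time can be bounded. The gain then depends on the dwell time. The gate (7) is a continuous-time form of the alternating phases of [13].

**Theorem 4.4.** Let $m=1$, let Assumption 1 hold, and use (5) with the alternating gate (7). Suppose that
$$\beta\underline a\ge8\gamma+\frac{5n}{t_L}.$$
Then $D(t)=0$ for all $t\ge\frac43(k+1)t_L$, where $k\ge0$ is any integer such that
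$$4^k\ge e^{4\gamma t_L/3}(1-\alpha)^{-1/(1-\alpha)}D(0).$$

*Proof.* Write $K=\beta\underline a$, and call the intervals $[lL,(l+1)L)$ phases.

*Step 1: Two consecutive phases with a constant graph.* Shift these phases to $[0,2L]$. By reflecting the states and the drift if necessary, assume that $u_i\ge0$ in the first phase and $u_i\le0$ in the second. We claim that
$$D(2L)\le2^{n-2}e^{2\gamma L-KL/2}D(0),\tag{14}$$
and that
$$D(2L)=0\quad\text{if}\quad\big(e^{2\gamma L}D(0)\big)^{1-\alpha}\le(1-\alpha)KL/n.\tag{15}$$

Let $\mathcal R$ be the set of roots. Every neighbor of a root is itself a root. Choose $\ell\in\mathcal R$ with the largest state in $\mathcal R$ at time $0$, and let $\dot\xi=\phi(t,\xi)$, $\xi(0)=r_\ell(0)$. Put
$$x_i=e^{-\gamma t}[\xi-r_i]_+,\qquad y_i=e^{-\gamma t}[r_i-\xi]_+,$$
and let $X=\max_ix_i$ and $Y=\max_iy_i$. Then $D\le e^{\gamma t}(X+Y)$, with equality at $t=0$.

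By (3), $\dot x_i\le-e^{-\gamma t}u_i$ when $x_i>0$, and $\dot y_i\le e^{-\gamma t}u_i$ when $y_i>0$. A lowest agent has $u_i\ge0$. A highest agent, either in $\mathcal V$ or in $\mathcal R$, has $u_i\le0$. Thus $X$, $Y$, and $\max_{i\in\mathcal R}y_i$ are nonincreasing. In particular, $y_\ell=0$ on $[0,2L]$.

Fix a spanning tree with root $\ell$, and let $\delta_i\le n-1$ be the depth of $i$. In the first phase every $x_i$ is nonincreasing, so $x_\ell=0$. If $j$ is the parent of $i$ and $x_i>0$, then $r_j-r_i\ge e^{\gamma t}(x_i-x_j)$. Therefore
$$\dot x_i\le-Ke^{-\gamma t}\psi\big(e^{\gamma t}[x_i-x_j]_+\big)\le-K[x_i-x_j]_+ .\tag{16}$$
Let $W=\max_{i\ne\ell}2^{1-\delta_i}x_i$. At a maximizing agent, $x_j\le x_i/2$, so $\dot W\le-KW/2$. Since $W\le X\le2^{n-2}W$,
$$X(2L)\le X(L)\le2^{n-2}e^{-KL/2}X(0).$$
In the second phase every $y_i$ is nonincreasing, $y_\ell=0$, and (16) holds with $y$ in place of $x$. The same bound follows for $Y$, which proves (14).

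Now assume the condition in (15). Once the parent has $x_j=0$, the first inequality in (16) gives
$$\dot x_i\le-Ke^{-2(1-\alpha)\gamma L}x_i^\alpha.$$
As $x_i\le D(0)$, it reaches zero within time $L/n$. Induction on the depth gives $X(L)=0$. The same argument in the second phase gives $Y(2L)=0$, which proves (15).

*Step 2: Iteration.* Consider four consecutive phases, shifted to $[0,4L]$. If a switch occurs in $(L,3L)$, it is the only switch in $(0,4L)$, because $t_L=3L$. Hence at least one of $(0,2L)$, $(L,3L)$, and $(2L,4L)$ contains no switch. By (14) and Lemma 3.1, the four phases multiply $D$ by at most
$$2^{n-2}e^{4\gamma L-KL/2}\le2^{n-2}e^{-5n/6}\le\tfrac14.$$
Thus $D(4kL)\le4^{-k}D(0)$. The next four phases contain a pair without a switch, starting at some $\tau\le4kL+2L$. By the choice of $k$,
$$e^{2\gamma L}D(\tau)\le e^{4\gamma L}4^{-k}D(0)\le(1-\alpha)^{1/(1-\alpha)}.$$
Since $KL/n\ge5/3$, (15) applies. Consensus holds from time $4(k+1)L$ onward. ∎

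## V. Worst-case Networks

We first show that the gain in Theorem 4.1 is nearly the smallest possible. The gates in the next theorem may depend on all states and on the entire graph signal.

**Theorem 5.1.** Let $\beta\underline a<(n-1)\gamma$ and $\phi(t,x)=\gamma x$. There are an initial state and a periodic graph signal, satisfying Assumption 1 for some $t_L>0$, such that $\inf_{t\ge0}D(t)>0$ for every choice of gates in (5).

*Proof.* Put $K=\beta\underline a$. Choose $h>0$ so small that
$$c=\gamma-\frac K{n-1}-\gamma Kh-2K^2h>0.$$
In particular, $Kh<1$. Let agents $1,\dots,n-1$ take turns, for time $h$ each, as the *hub*. The graph has an edge from agent $n$ to the hub and edges from the hub to the remaining agents, all of weight $\underline a$. It is a directed spanning tree at every time.

Let $z_i$ be the first coordinate of $r_i$. Take $z_n(0)=0$ and $z_i(0)=R\ge K/c$ for $i<n$. Then $z_n\equiv0$. The first coordinate of $\psi(x)$ has the sign of $x_1$ and magnitude at most $|x_1|+1$. If $p=p(i,t)$ is the parent of $i<n$, then for any gates
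$$\dot z_i\ge F_i(t,z):=\gamma z_i-K[z_i-z_p]_+-K .$$

Let $\chi_i(t)$ be the indicator that $i$ is the hub, and define
$$g_i(t)=\int_0^t\Big(\chi_i-\frac1{n-1}\Big)d\tau,\qquad \zeta_i=R(1-Kg_i),\qquad\zeta_n=0 .$$
Then $|g_i|\le h$, so $\zeta_i\ge R(1-Kh)$ and $[\zeta_i-\zeta_p]_+\le R\chi_i+2RKh$ for $i<n$. Also $\dot\zeta_i=-RK\chi_i+RK/(n-1)$. It follows that
$$F_i(t,\zeta)-\dot\zeta_i\ge Rc-K\ge0 .$$

Let $W=\max_{i\le n}(\zeta_i-z_i)\ge0$, so $W(0)=0$. At a maximizing index $i<n$ we have $z_i-z_p\le\zeta_i-\zeta_p$, and hence
$$\dot W\le F_i(t,\zeta)-F_i(t,z)\le\gamma W.$$
Thus $W\equiv0$, and $D(t)\ge z_1(t)\ge R(1-Kh)>0$. ∎

This signal satisfies Assumption 2 with $\kappa=\underline a$. Let $\beta^\ast$ be the infimum of the gains for which some gating rule gives almost sure finite-time consensus for all drifts satisfying (3), all initial states, and all signals satisfying Assumption 2 with a given $\kappa$. Theorems 4.1 and 5.1 give
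$$\frac{(n-1)\gamma}{\kappa}\le\beta^\ast\le\frac{n\gamma}{\kappa}.$$

We next show that Theorem 4.1 needs its randomness. A *deterministic relative-state algorithm* is any rule of the form
$$u_i(t)=U_i\big(t,\ y_i|_{[0,t]}\big),\qquad y_i=\big(a_{ij}(r_j-r_i)\big)_{j\in\mathcal V}.$$
It may have memory, be discontinuous, use arbitrarily large gains, and differ between agents. We call it *well posed* if, for each initial state and piecewise constant graph signal, the closed loop has exactly one Carathéodory solution on every interval $[0,t]$. The proof below adapts the indistinguishability method of [9], [10].

**Theorem 5.2.** Let $n\ge3$, $m=1$, $\phi=0$, and $T>0$. For every well-posed deterministic relative-state algorithm there is a number $c$ with the following property. Whenever $r_1(0)-r_2(0)\ne c$, some graph signal prevents finite-time consensus. This signal has weights in $\{0,1\}$ and dwell time $T/2$, and it satisfies Assumption 2 with $t_k=kT$ and $\kappa=1/2$.

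*Proof.* For each ordering $(i,j,k)$ of $(1,2,3)$, define two patterns on a window of length $T$.

| Pattern | Edge in the first half | Edge in the second half | Root |
|---|---|---|---|
| $P_{ijk}$ | $(i,k)$ | $(i,j)$ | $i$ |
| $Q_{ijk}$ | $(i,k)$ | $(j,i)$ | $j$ |

The edges $(1,l)$, $l\ge4$, are always present. In each pattern the edges form a directed spanning tree, and the root has no neighbor during the window. Every infinite word of patterns therefore defines a signal of the stated kind.

Fix the initial state. Call two words of length $N$ *$i$-similar*, for $i\in\{1,2,3\}$, if they produce the same measurement $y_i$ on $[0,NT)$. They then produce the same $r_i(NT)$.

*Step 1: Any two words of equal length are joined by a chain of similarities.* We use two facts.

- If $w,w'$ are $i$-similar, possibly equal, and the patterns $X,X'$ have root $i$, then $wX$ and $w'X'$ are $i$-similar. Indeed, $y_i=0$ in the added window.
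- The words $wP_{ijk}$ and $wQ_{ijk}$ are $k$-similar. Their signals agree until the middle of the added window, after which $y_k=0$ in both.

The first fact joins the one-letter extensions of $w$ that have the same root, and the second joins extensions with different roots. So all one-letter extensions of $w$ are joined. The first fact also joins an extension of $w$ to an extension of any word similar to $w$. The claim follows by induction on the length.

*Step 2: Consensus for every word implies a uniform time bound.* Suppose that every infinite word gives finite-time consensus. Call a word of length $N$ *final* if consensus holds on $[NT,\infty)$ for all of its continuations. Extensions of final words are final.

If consensus holds on $[NT,\infty)$ for one continuation, then all measurements vanish there. The same trajectory then solves the closed loop for every other continuation, so by uniqueness the word is final. The non-final words thus form a finitely branching tree with no infinite branch. By König's lemma, all sufficiently long words are final.

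*Step 3: Conclusion.* For large $N$, every word of length $N$ gives consensus at time $NT$. Similar words give the same consensus value at that time, so by Step 1 all words do. For a word whose patterns all have root $i$, we have $y_i\equiv0$, and the value is
$$r_i(0)+\int_0^{NT}U_i(t,0)\,dt.$$
Taking $i=1$ and $i=2$ gives
$$r_1(0)-r_2(0)=\lim_{N\to\infty}\int_0^{NT}\big[U_2(t,0)-U_1(t,0)\big]dt .$$
The right side does not depend on the initial state. Let $c$ be this limit if it exists, and any number otherwise. ∎

Fixing the draws in (6) gives a deterministic algorithm of this kind. Its solutions are unique, agent by agent, because $\psi$ is monotone. The graph in Theorem 4.1 therefore cannot be allowed to depend arbitrarily on the draws.

**Remark 5.3.** Without gates, condition (1) is not sufficient, even on a fixed graph. Let $n\ge3$, $m=1$, and $\phi(t,x)=\gamma x$, and use unit weights. Agent $1$ has no neighbor, agent $i$ has neighbors $i-1$ and $n$ for $1<i<n$, and agent $n$ has neighbor $n-1$.

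The equation $\lambda(2-\lambda)^{n-1}=1$ has a root in $(0,2^{2-n})$, since its left side is $0$ at $0$ and $2(1-2^{1-n})^{n-1}>1$ at $2^{2-n}$. Put
$$v_i=\frac{1-(2-\lambda)^{1-i}}{1-\lambda}\quad(i<n),\qquad v_n=1 .$$
Then $v_1=0$, $v_{n-1}=1-\lambda$, and $(2-\lambda)v_i=v_{i-1}+v_n$ for $1<i<n$. So $v$ is a Laplacian eigenvector with eigenvalue $\lambda$ and distinct entries.

Suppose $\beta\lambda<\gamma$, and take $R$ so large that the entries of $Rv$ are at least one apart. Then $\psi$ acts linearly along $r(t)=Re^{(\gamma-\beta\lambda)t}v$, which is a diverging solution of the ungated system. This happens for every $\beta\le2^{n-2}\gamma$. For $n=3$ we have $\lambda=(3-\sqrt5)/2$, and $\beta=2.5\gamma$ satisfies both (1) and $\beta\lambda<\gamma$. The main theorem of [8] therefore does not hold with the gain stated in the arXiv version.

## VI. Conclusion

A common random priority order gives almost sure finite-time consensus for agents with an unknown one-sided Lipschitz drift, under a joint spanning tree condition on a graph that is independent of the draws. The critical gain of gated algorithms lies between $(n-1)\gamma/\kappa$ and $n\gamma/\kappa$. For three or more agents, well-posed deterministic relative-state algorithms cannot achieve the same result. For scalar agents on rooted graphs with a fixed dwell time, a deterministic gate gives a gain linear in $n$ and an explicit settling time. It remains open to find the exact critical gain, and to decide whether gains near it permit a finite mean settling time.

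## References

[1] W. Ren and R. W. Beard, "Consensus seeking in multiagent systems under dynamically changing interaction topologies," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[2] L. Moreau, "Stability of continuous-time distributed consensus algorithms," arXiv:math/0409010, 2004.

[3] J. Cortés, "Finite-time convergent gradient flows with applications to network consensus," *Automatica*, vol. 42, 2006.

[4] L. Wang and F. Xiao, "Finite-time consensus problems for networks of dynamic agents," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[5] D. Gómez-Gutiérrez, C. R. Vázquez, S. Čelikovský, J. D. Sánchez-Torres, and J. Ruiz-León, "On finite-time and fixed-time consensus algorithms for dynamic networks switching among disconnected digraphs," arXiv:1811.00111, 2018.

[6] T. Yang, Z. Meng, G. Shi, Y. Hong, and K. H. Johansson, "Network synchronization with nonlinear dynamics and switching interactions," arXiv:1401.6541, 2014.

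[7] C. Li and Z. Qu, "Distributed finite-time consensus of nonlinear systems under switching topologies," *Automatica*, vol. 50, 2014.

[8] Y. Cao and W. Ren, "Finite-time consensus for multi-agent networks with unknown inherent nonlinear dynamics," arXiv:1302.4761, 2013.

[9] M. J. Fischer, N. A. Lynch, and M. S. Paterson, "Impossibility of distributed consensus with one faulty process," *J. ACM*, vol. 32, 1985.

[10] N. Santoro and P. Widmayer, "Time is not a healer," in *Proc. STACS*, 1989.

[11] M. Ben-Or, "Another advantage of free choice: Completely asynchronous agreement protocols," in *Proc. PODC*, 1983.

[12] M. O. Rabin, "Randomized Byzantine generals," in *Proc. FOCS*, 1983.

[13] L. Tseng and N. Vaidya, "Crash-tolerant consensus in directed graphs," arXiv:1412.8532, 2014.

[14] B. Charron-Bost and S. Moran, "MinMax algorithms for stabilizing consensus," arXiv:1906.09073, 2019.

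[15] A. El-Hayek, M. Henzinger, and S. Schmid, "Asymptotically tight bounds on the time complexity of broadcast and its variants in dynamic networks," arXiv:2211.10151, 2022.

[16] U. Feige, T. Koren, and M. Tennenholtz, "Chasing ghosts: Competing with stateful policies," in *Proc. FOCS*, 2014.
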